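\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\K}{\mathcal K}
\newcommand{\Z}{\mathcal Z}
\newcommand{\X}{\mathcal X}
\newcommand{\Or}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Online Learning with an Approximation Oracle\\ Beyond Linear Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known black-box reductions from adversarial online learning to constant-factor approximation require linear losses. We give a reduction for arbitrary bounded losses against a $\sigma$-smooth adversary with an unknown base measure. Any $\alpha$-approximation algorithm with $n$-bit outputs yields a polynomial-time learner with $(1+\gamma)\alpha$-regret $\widetilde O(\sqrt{nT/\sigma})$, for every fixed $\gamma>0$, using $O(1)$ oracle calls per round on average. The same method handles contextual bandits with adversarial costs. A lower bound shows that the full information rate is optimal up to a logarithmic factor. With $\gamma=0$ we obtain regret $\widetilde O(T^{4/5})$ and prove that $\widetilde\Omega(T^{3/4})$ is necessary, which separates approximation oracles from exact ones.
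\end{abstract}

\section{Introduction}

When does an efficient algorithm for an offline problem give an efficient algorithm for its online version? For linear losses the answer is well understood. \citet{kalai2005efficient} showed that an exact optimization oracle suffices. Since exact optimization is often NP-hard, \citet{kakade2009playing} replaced it by an $\alpha$-approximation oracle and obtained vanishing \emph{$\alpha$-regret}, which compares the learner with $\alpha$ times the best loss in hindsight. \citet{garber2017efficient} and \citet{hazan2018improper} then made the reduction efficient in its number of oracle calls.

These reductions maintain a point in the space where the losses are linear, so that space must have polynomial dimension. This excludes most learning problems. The loss of a clustering, a predictor or a policy is a function on an exponentially large or infinite set of data points.

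For such losses the adversary has to be restricted, because \citet{hazan2016computational} rule out an efficient worst-case reduction even with an exact oracle. A standard restriction is \emph{smoothness}: in each round the adversary adaptively picks any distribution whose density, relative to a fixed base measure, is at most $1/\sigma$. Oracle-efficient learning against smooth adversaries has advanced quickly \citep{block2022smoothed,haghtalab2022oracle,buzaglo2026,voitovych2026}. However, those algorithms need an oracle that is exact, or whose relative error vanishes as the horizon grows. Unless P${}={}$NP, no efficient oracle of this kind exists for an APX-hard problem. We ask whether a constant-factor approximation algorithm is enough.

\subsection{Our Results}

We show that it is, with no assumption on the form of the losses or on how the approximation algorithm works. Let $n$ bound the logarithm of the number of outputs that the oracle can produce. For every $\gamma\in(0,1]$, our algorithm guarantees
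\begin{equation}\label{eq:intro}
\E[\text{total loss}]\;\le\;(1+\gamma)\,\alpha\cdot\E[\text{best loss in hindsight}]+O\left(\sqrt{\frac{nT\log T}{\sigma\gamma^3}}\right)
\end{equation}
with $O(T)$ oracle calls in total (Theorem~\ref{thm:main}). Letting $\gamma$ decrease with $T$ preserves the ratio $\alpha$ exactly, for both minimization and maximization (Corollary~\ref{cor:exact}).

For every fixed $\alpha>1$ and small fixed $\gamma$, we prove that the additive term in \eqref{eq:intro} is optimal in $n$, $T$ and $\sigma$ up to a factor $O(\log T)$ (Theorem~\ref{thm:lower}). The same theorem shows that the slack $\gamma$ is necessary for a $\sqrt T$ rate. At ratio exactly $\alpha$, the regret is $\widetilde\Omega(T^{3/4})$, even with i.i.d.\ inputs from a known distribution and adversarial labels. No such penalty arises for linear losses or for exact oracles. We do not determine the optimal exponent at ratio exactly $\alpha$, which lies between $3/4$ and $4/5$.

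\begin{table}[ht]
\centering\small
\caption{Full information reductions to an $\alpha$-approximation oracle. The first two rows show only the dependence on $T$, and $\gamma$ is a small constant.}
\medskip
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Result & losses & adversary & ratio & regret & calls per round\\
\hline\hline
\citet{kakade2009playing} & linear & arbitrary & $\alpha$ & $O(\sqrt T)$ & $O(T)$\\ \hline
\citet{hazan2018improper} & linear & arbitrary & $\alpha$ & $O(\sqrt T)$ & $O(\log T)$\\ \hline\hline
Theorem~\ref{thm:main} & any & smooth & $(1+\gamma)\alpha$ & $\widetilde O(\sqrt{nT/\sigma})$ & $O(1)$ on average\\ \hline
Corollary~\ref{cor:exact} & any & smooth & $\alpha$ & $\widetilde O((n/\sigma)^{1/5}T^{4/5})$ & $O(1)$ on average\\ \hline\hline
Theorem~\ref{thm:lower} & any & smooth & $(1+\gamma)\alpha$ & $\widetilde\Omega(\sqrt{nT/\sigma})$ & up to $e^{\widetilde\Omega(n)}$\\ \hline
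Theorem~\ref{thm:lower} & any & smooth & $\alpha$ & $\widetilde\Omega((n/\sigma)^{1/4}T^{3/4})$ & up to $e^{\widetilde\Omega(n)}$\\ \hline
\end{tabular}
\end{table}

The algorithm also applies to contextual bandits with $K$ actions, smooth contexts and adaptively chosen costs. There it has $(1+\gamma)\alpha$-regret $\widetilde O(\sqrt{KnT/\sigma})$ for fixed $\gamma$, given an $\alpha$-approximation oracle for cost-sensitive classification (Theorem~\ref{thm:bandit}). The reduction has three further properties.
\begin{itemize}
\item It needs neither knowledge of the base measure nor samples from it. Every query is a non-negative reweighting of observed data. This matters because multiplicative guarantees usually fail on signed weights.
\item It plays only decisions returned by the oracle, and the oracle may be improper in the sense of \citet{hazan2018improper}. Bicriteria guarantees therefore transfer as well. The comparator class may have unbounded complexity.
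\item In the full information setting, $n$ can be replaced by the pseudo-dimension of the oracle's range, at the cost of a logarithmic factor (Appendix~\ref{app:pdim}).
\end{itemize}

\subsection{Our Techniques}

On the cumulative loss, a constant-factor oracle may err by $\Theta(T)$. This overwhelms the perturbations used to stabilize the leader, so we never ask the oracle for a leader. Instead the algorithm records each of its own losses as a \emph{debt}, and tries to charge the debts to the comparator.

To do so it runs boosting, aiming for a mixture that beats its own past loss by a factor $1-\Omega(\gamma)$ at \emph{every} point with an unpaid debt. Suppose the oracle fails to beat the past losses under some weighting. Then the approximation guarantee certifies that the comparator also has large loss under that weighting, and a corresponding portion of the debt is discharged. If the oracle succeeds often enough, boosting produces the desired mixture. We call this procedure a \emph{discharge-or-improve oracle}. No unit of debt is charged twice, so the approximation ratio is paid only once.

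The regret is then at most the unpaid debt. A debt survives only if the learner's loss at that point never returns to its earlier level. At a fixed point this can happen only a few times. Smoothness and a sparsification argument turn this observation into a bound on the number of survivors.

For the lower bound we build an oracle that meets its guarantee by overfitting the most recent data. Its answers reveal the current labeling rule only after the adversary has stopped using it.

\subsection{Related Work}

Beyond linear losses, reductions are known for special kinds of approximation algorithms, such as relaxation-based and maximal-in-range algorithms \citep{dudik2017oracle} and greedy algorithms \citep{niazadeh2021online}. \citet{dong2023batch} treat algorithms of low average sensitivity when the data arrive in random order. We know of no earlier black-box reduction for general losses, a fixed $\alpha>1$ and a smooth adversary.

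Smoothed online learning goes back to \citet{rakhlin2011online}, and \citet{haghtalab2021smoothed} analyzed adaptive adversaries. With a known base measure and an exact oracle, \citet{block2022smoothed} and \citet{haghtalab2022oracle} obtain $\widetilde O(\sqrt T)$ regret for prediction with convex Lipschitz losses. With an unknown base measure, \citet{block2024erm} analyze empirical risk minimization on well-specified data. \citet{blanchard2025agnostic} gives an inefficient algorithm with regret $\widetilde O(\sqrt{dT/\sigma})$ for VC dimension $d$, and \citet{voitovych2026} give an algorithm that makes one exact oracle call per round. \citet{buzaglo2026} obtain near-optimal regret for classification with i.i.d.\ inputs and adversarial labels, also with an exact oracle. For contextual bandits, exact oracles give $\widetilde O(\sqrt T)$ regret on i.i.d.\ data \citep{agarwal2014taming}, and with oblivious costs and i.i.d.\ contexts that the learner can sample \citep{banihashem2026}.

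We use several earlier ideas. The two-outcome procedure is modeled on the separation-or-decomposition oracle of \citet{hazan2018improper}. Its improvement step is the multiplicative update of \citet{plotkin1995fast} and \citet{freund1997decision}, and its discharge step is a local-ratio step \citep{baryehuda1985local}. \citet{filmus2022resilient} remove hard sets of examples when boosting stalls, in an offline distributed setting. Our counting lemma sparsifies mixtures as in \citet{schapire1998margin}. It is related to the bounds of \citet{block2024erm} and \citet{blanchard2025agnostic} on how often a smooth sequence can enter unexplored regions. An oracle that reveals only outdated decisions appears in the lower bound of \citet{hazan2016computational}.

\section{Preliminaries}

Logarithms are natural, $[T]=\{1,\dots,T\}$, and $T\ge3$ throughout. In all upper bounds, $O(\cdot)$ hides only absolute constants. Let $\Z$ be a standard Borel space of outcomes. All functions and strategies are assumed measurable. A \emph{weighting} is a finite sum $w=\sum_s w_s\delta_{z_s}$ of point masses with $w_s\ge0$, and we write $w(h)=\sum_s w_sh(z_s)$. If $g$ is a distribution over functions, then $g(z):=\E_{h\sim g}[h(z)]$.

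We need the following consequence of standard tail bounds, proved in Appendix~\ref{app:sampling}.

\begin{lemma}\label{lem:sampling}
Let $f$ be the average of $k$ i.i.d.\ random variables in $[0,1]$ with mean $g$. For $0<\Delta\le q$,
\[
\Pr\big[\,|\min\{f,q\}-\min\{g,q\}|>\Delta\,\big]\le 2\exp\left(-\frac{k\Delta^2}{3q}\right).
\]
\end{lemma}

\section{Smoothed Online Learning with an Improper Optimization Oracle}\label{sec:setting}

We identify a decision with its loss function $h:\Z\to[0,1]$. Let $\K$ be the set of playable decisions, and let $\K^*$ be any non-empty set of comparator functions $a:\Z\to[0,\infty)$. Except in Appendix~\ref{app:pdim}, we assume $\log|\K|\le n$, where $n\ge1$. Extending the definition of \citet{hazan2018improper}, an \emph{improper optimization oracle} $\Or$ takes a weighting $w$ and returns some $h\in\K$ with
\begin{equation}\label{eq:oracle}
w(h)\le w(a)\qquad\text{for all }a\in\K^*.
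\end{equation}
The learner can evaluate the returned function. Nothing else is promised: the oracle may give any valid answer on each call.

\paragraph{The game.}
Fix $\sigma\in(0,1]$ and a probability measure $\mu$ on $\Z$ that is unknown to the learner. In round $t$, as functions of the history, the learner chooses a distribution $g_t$ over $\K$ and the adversary chooses a distribution $P_t$ over $\Z$. The adversary is \emph{$\sigma$-smooth} if $P_t(E)\le\mu(E)/\sigma$ for all $t$ and $E$. Then $h_t\sim g_t$ and $z_t\sim P_t$ are drawn independently, and the learner observes $z_t$ and suffers $h_t(z_t)$. For $\gamma\ge0$ let
\[
\Reg_\gamma(T):=\sum_{t=1}^T h_t(z_t)-(1+\gamma)\inf_{a\in\K^*}\sum_{t=1}^Ta(z_t).
\]
Adversarial labels are covered. If $z_t=(x_t,y_t)$, where $x_t$ is $\sigma$-smooth and $y_t$ is an arbitrary element of a finite set $\mathcal Y$, then $z_t$ is $(\sigma/|\mathcal Y|)$-smooth.

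\paragraph{Approximation oracles.}
An $\alpha$-approximation algorithm for minimizing $w(h)$ over $\K$ satisfies \eqref{eq:oracle} with $\K^*=\alpha\K$. In that case $\Reg_\gamma$ is the $(1+\gamma)\alpha$-regret. For a $\beta$-approximation algorithm ($\beta\le1$) that maximizes over a class $\mathcal R$ of $[0,1]$-valued rewards, take $\K=\{1-r:r\in\mathcal R\}$ and $\K^*=\{1-\beta r:r\in\mathcal R\}$. Then $\Reg_0$ is $\beta$ times the best total reward, minus the learner's reward.

For example, in $k$-median with a finite set $F$ of candidate centers, $\Z$ is any metric space of diameter one and $n=k\log|F|$. Non-negative linear losses correspond to $\Z=[d]$, where every distribution is $1/d$-smooth. Thus $1/\sigma$ takes over the role of the dimension.

\section{Efficient Online Learning via Discharging}\label{sec:main}

In this section we prove our main theorem. For $\gamma\in(0,1]$ define
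\[
R:=\sqrt{\frac{nT\log T}{\sigma\gamma^3}}.
\]

\begin{theorem}\label{thm:main}
For any $\gamma\in(0,1]$, $\tau\in(0,1)$ and integer $B\ge1$, against every $\sigma$-smooth adversary, Algorithm~\ref{alg:main} satisfies
\[
\E[\Reg_\gamma(T)]\le \tau T+O\left(\frac{B}{\sigma\gamma}+R\right).
\]
In particular, if $R<T$, then $\tau=R/T$ and $B=\lceil\sigma\gamma R\rceil$ give $\E[\Reg_\gamma(T)]=O(R)$. With these parameters the algorithm makes at most $35T$ calls to $\Or$, and $O(T^2)$ loss evaluations and arithmetic operations.
\end{theorem}

If $R\ge T$, the bound $O(R)$ holds for every learner. The choice $B=1$, $\tau=1/T$ also gives regret $O(R)$. It makes polynomially many more calls, but needs no knowledge of $n$ or $\sigma$.

\subsection{Online Learning with a Discharge-or-Improve Oracle}

A \emph{ledger} is a set $S\subseteq[T]$ in which each entry $s$ has a point $z_s\in\Z$, a \emph{price} $p_s\in(\tau,1]$ and a \emph{debt} $D_s>0$. We first assume access to the following procedure, which we construct in Section~\ref{sec:doi}.

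\begin{definition}[Discharge-or-improve oracle]\label{def:doi}
Given a ledger $S$, a \emph{discharge-or-improve (DOI) oracle} returns payments $y_s\in[0,D_s]$ for $s\in S$, and a distribution $g$ over $\K$, such that:
\begin{enumerate}
\item $\sum_{s\in S}y_s\le(1+\gamma)\sum_{s\in S}y_s\,a(z_s)/p_s$ for every $a\in\K^*$;
\item $g(z_s)\le(1-\gamma/4)\,p_s$ for every $s\in S$ with $y_s<D_s$.
\end{enumerate}
\end{definition}

Algorithm~\ref{alg:main} enters a \emph{charge} $\ell_t$ into the ledger in each round. In this section the charge equals the price. We keep the two separate because they differ under bandit feedback.

\begin{algorithm}[ht]
\caption{Online Learning by Discharging}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Slack $\gamma\in(0,1]$, threshold $\tau\in(0,1)$, period $B$, horizon $T$
\STATE $S\gets\emptyset$; $g_1\gets$ the point mass on $\Or(0)$
\FOR{$t=1$ \TO $T$}
\STATE Play $h_t\sim g_t$, observe $z_t$, and set $\ell_t\gets g_t(z_t)$\label{line:play}
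\STATE $p_t\gets g_t(z_t)$
\STATE If $p_t>\tau$ and $\ell_t>0$, add $t$ to $S$ with debt $D_t\gets\ell_t$
\IF{$B$ divides $t$}
\STATE $(y,g_{t+1})\gets\mathrm{DOI}(S)$
\STATE $D_s\gets D_s-y_s$ for all $s\in S$, and delete the entries with $D_s=0$
\ELSE
\STATE $g_{t+1}\gets g_t$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $S_{\rm end}$ be the final ledger, and define
\[
U:=\sum_{t:\,p_t\le\tau}\ell_t+\sum_{t\in S_{\rm end}}\ell_t .
\]
For $q\in(0,1]$ define
\[
S_q:=\big\{s\in[T]:\ q/2<g_s(z_s)\le q,\ \text{ and }\ g_t(z_s)\le(1-\gamma/4)\,g_s(z_s)\ \text{ whenever } s+B\le t\le T\big\}.
\]

\begin{lemma}\label{lem:account}
For every sequence of points and non-negative charges, and every $a\in\K^*$,
\[
\sum_{t=1}^T\ell_t\le(1+\gamma)\sum_{t:\,p_t>\tau}\frac{\ell_t}{p_t}\,a(z_t)+U.
\]
Moreover, every $s\in S_{\rm end}$ with $q/2<p_s\le q$ belongs to $S_q$.
\end{lemma}

\begin{proof}
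Let $Y_t\in[0,\ell_t]$ be the total payment ever made on entry $t$. Summing the first property of Definition~\ref{def:doi} over all DOI calls, and using $a\ge0$, gives
\[
\sum_tY_t\le(1+\gamma)\sum_{t:\,p_t>\tau}\frac{Y_t}{p_t}a(z_t)\le(1+\gamma)\sum_{t:\,p_t>\tau}\frac{\ell_t}{p_t}a(z_t).
\]
We have $Y_t=\ell_t$ unless $p_t\le\tau$ or $t\in S_{\rm end}$. This proves the inequality.

Now let $s\in S_{\rm end}$ and $t\ge s+B$. The distribution $g_t$ was returned at the end of round $B\lfloor(t-1)/B\rfloor\ge t-B\ge s$. Entry $s$ was in the ledger then and was not paid off. The second property gives $g_t(z_s)\le(1-\gamma/4)p_s$.
\end{proof}

\subsection{Construction of the Discharge-or-Improve Oracle}\label{sec:doi}

Algorithm~\ref{alg:doi} gives the construction. Each call to $\Or$ either pays off an entry or advances the boosting by one step.

\begin{algorithm}[ht]
\caption{Discharge-or-Improve Oracle, $\mathrm{DOI}(S)$}\label{alg:doi}
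\begin{algorithmic}[1]
\STATE $\eta\gets\gamma/4$; $m\gets\lceil32\log T/(\gamma^2\tau)\rceil$; $i\gets0$; $A\gets S$; $y_s\gets0$ and $v_s\gets1$ for all $s\in S$
\WHILE{$i<m$ and $A\ne\emptyset$}
\STATE $w\gets\sum_{s\in A}(v_s/p_s)\,\delta_{z_s}$; $h\gets\Or(w)$
\IF{$(1+\gamma)\,w(h)\ge\sum_{s\in A}v_s$}
\STATE (Discharge) $\kappa\gets\min_{s\in A}(D_s-y_s)/v_s$; $y_s\gets y_s+\kappa v_s$ for all $s\in A$
\STATE Remove from $A$ every $s$ with $y_s=D_s$
\ELSE
\STATE (Improve) $i\gets i+1$; $h^{(i)}\gets h$; $v_s\gets v_s\big(1+\eta\tau h(z_s)/p_s\big)$ for all $s\in A$
\ENDIF
\ENDWHILE
\STATE If $A\neq\emptyset$, let $g$ be uniform on the list $h^{(1)},\dots,h^{(m)}$; otherwise let $g$ be the learner's current distribution
\RETURN $(y,g)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:doi}
Algorithm~\ref{alg:doi} is a DOI oracle. Its number of calls to $\Or$ is at most $m$ plus the number of entries that it pays off.
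\end{lemma}

\begin{proof}
There are at most $m$ improvement steps, and each discharge step pays off at least one entry. The choice of $\kappa$ keeps $y_s\le D_s$. In a discharge step, \eqref{eq:oracle} gives, for every $a\in\K^*$,
\[
\sum_{s\in A}\kappa v_s\le(1+\gamma)\kappa\, w(h)\le(1+\gamma)\kappa\, w(a)=(1+\gamma)\sum_{s\in A}\kappa v_s\frac{a(z_s)}{p_s}.
\]
Summing over the discharge steps proves the first property.

For the second property, let $s$ be in $A$ at the end. Then there were exactly $m$ improvement steps. The sum $\sum_{s'\in A}v_{s'}$ starts at no more than $T$ and does not increase in a discharge step. In an improvement step it grows by $\eta\tau w(h)$, so it is multiplied by at most $1+\eta\tau/(1+\gamma)$. Put $x_i=\tau h^{(i)}(z_s)/p_s\in[0,1]$. Since $\log(1+\eta x)\ge(1-\eta/2)\eta x$ on $[0,1]$,
\[
(1-\eta/2)\,m\eta\tau\,\frac{g(z_s)}{p_s}\le\sum_{i=1}^m\log(1+\eta x_i)=\log v_s\le\log T+\frac{m\eta\tau}{1+\gamma}.
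\]
Divide by $m\eta\tau$, and use $\log T/(m\eta\tau)\le\gamma/8$ and $1/(1+\gamma)\le1-\gamma/2$. This gives
\[
\frac{g(z_s)}{p_s}\le\frac{1-3\gamma/8}{1-\gamma/8}\le1-\frac\gamma4.\qedhere
\]
\end{proof}

\subsection{The Number of Surviving Debts}

The next lemma is the only place where smoothness and the size of $\K$ are used. It holds for any rule that chooses $g_t$ from the history.

\begin{lemma}\label{lem:count}
Suppose that each $g_t$ is a distribution over $\K$ determined by the history before round $t$, and let $P_t$ be the law of $z_t$ given that history. Fix $q\in(0,1]$, $\rho>0$ and a probability measure $\nu$ on $\Z$. Suppose that
\begin{equation}\label{eq:local}
P_t\big(E\cap\{z:g_t(z)\le q\}\big)\le\rho\,\nu(E)\qquad\text{for all $t$ and $E$}.
\end{equation}
Then
\[
\E|S_q|=O\left(1+\frac{\rho B}{\gamma}+\sqrt{\frac{\rho\, nT\log T}{\gamma^3q}}\right).
\]
\end{lemma}

\begin{proof}
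Membership in $S_q$ depends on the future, so \eqref{eq:local} cannot be applied directly. We replace the future by a short description and take a union bound over descriptions. Let $\Delta=\gamma q/32$ and $k=\lceil12q\log T/\Delta^2\rceil$, and write $\bar f=\min\{f,q\}$ for a function $f$. Fix $\lambda\in(0,1]$, to be chosen at the end. Let $C\subseteq[T]$ contain each round with probability $\lambda$, independently of the other rounds and of the game.

\medskip\noindent\emph{Step 1: a bound for all descriptions.}
A \emph{description} is a tuple $f=(f_c)_{c\in C}$ in which each $f_c$ is an average of $k$ members of $\K$. There are at most $e^{nk|C|}$ descriptions. Define
\begin{align*}
E_t(f)&:=\big\{z:\ q/2<g_t(z)\le q,\ \text{ and }\ \bar f_c(z)\le g_t(z)-3\Delta\ \text{ for all $c\in C$ with $c\ge t+B$}\big\},\\
X(f)&:=\sum_{t=1}^T\Big(\one[z_t\in E_t(f)]-2P_t(E_t(f))\Big).
\end{align*}
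For fixed $C$ and $f$, the set $E_t(f)$ is determined by the history before round $t$. An indicator with mean $u$ has exponential moment $1+(e-1)u\le e^{2u}$, so $\E[e^{X(f)}\mid C]\le1$. By Jensen's inequality,
\[
\E\big[\max_fX(f)\mid C\big]\le\log\sum_f\E[e^{X(f)}\mid C]\le nk|C|.
\]
Hence $\E\max_fX(f)\le nk\lambda T$.

\medskip\noindent\emph{Step 2: describing the actual future.}
After the game, for each $c\in C$, let $F_c$ be the average of $k$ independent draws from $g_c$. Call a point $z$ \emph{good} if $|\bar F_c(z)-\bar g_c(z)|\le\Delta$ for all $c\in C$, and \emph{bad} otherwise. Given the game and $C$, Lemma~\ref{lem:sampling} shows that each point is bad with probability at most $2T\cdot T^{-4}\le T^{-2}$.

Let $s\in S_q$, and let $c\in C$ satisfy $c\ge s+B$. Then $g_c(z_s)\le g_s(z_s)-\gamma q/8=g_s(z_s)-4\Delta$. If $z_s$ is good, it follows that $z_s\in E_s(F)$. Using \eqref{eq:local}, we obtain
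\begin{equation}\label{eq:step2}
|S_q|\le\#\{t:z_t\text{ is bad}\}+\max_fX(f)+2\rho\sum_{t=1}^T\nu(E_t(F)).
\end{equation}

\medskip\noindent\emph{Step 3: each point lies in few of the sets.}
Let $Y(z)$ be the number of rounds $t$ such that
\[
q/2<g_t(z)\le q\qquad\text{and}\qquad\bar g_c(z)\le g_t(z)-2\Delta\ \text{ for all $c\in C$ with $c\ge t+B$}.
\]
A good point $z$ lies in at most $Y(z)$ of the sets $E_t(F)$. Therefore
\begin{equation}\label{eq:step3}
\sum_{t=1}^T\nu(E_t(F))\le T\,\nu(\{z:z\text{ is bad}\})+\int Y\,d\nu .
\end{equation}

Fix $z$ and the whole game, so that only $C$ is random. Split $(q/2,q]$ into $\lceil8/\gamma\rceil\le9/\gamma$ half-open intervals of length at most $2\Delta$. For one such interval, let $t_1<\dots<t_r$ be the rounds in which $g_t(z)$ lies in it. If $j\ge i+B$, then $t_j\ge t_i+B$ and $\bar g_{t_j}(z)>g_{t_i}(z)-2\Delta$. So $t_i$ is counted in $Y(z)$ only if none of $t_{i+B},\dots,t_r$ belongs to $C$. The expected number of such $i$ is at most $B+\sum_{j\ge1}(1-\lambda)^j\le B+1/\lambda$. Thus $\E Y(z)\le(9/\gamma)(B+1/\lambda)$.

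Taking expectations in \eqref{eq:step2} and \eqref{eq:step3} gives
\[
\E|S_q|\le\frac1T+nk\lambda T+2\rho\left(\frac1T+\frac9\gamma\Big(B+\frac1\lambda\Big)\right).
\]
Choose $\lambda=\min\{1,\sqrt{\rho/(\gamma nkT)}\}$. Then $nk\lambda T\le\sqrt{\rho nkT/\gamma}$ and $\rho/(\gamma\lambda)\le\rho/\gamma+\sqrt{\rho nkT/\gamma}$. Since $k=O(\log T/(\gamma^2q))$, the lemma follows.
\end{proof}

\subsection{The Regret and Oracle Complexity of Algorithm~\ref{alg:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\ell_t=p_t$, so Lemma~\ref{lem:account} gives, on every run,
\begin{equation}\label{eq:path}
\sum_{t=1}^Tp_t\le(1+\gamma)\inf_{a\in\K^*}\sum_{t=1}^Ta(z_t)+U .
\end{equation}
Since $\E[h_t(z_t)]=\E[p_t]$, it suffices to bound $\E U$. Condition \eqref{eq:local} holds with $\nu=\mu$ and $\rho=1/\sigma$. Summing over $q\in\{1,1/2,1/4,\dots\}$ and applying Lemmas~\ref{lem:account} and~\ref{lem:count},
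\begin{equation}\label{eq:U}
\E U\le\tau T+\sum_qq\,\E|S_q|\le\tau T+\sum_qO\left(\frac{qB}{\sigma\gamma}+\sqrt q\,R\right)=\tau T+O\left(\frac B{\sigma\gamma}+R\right).
\end{equation}

Now let $R<T$ and use the stated parameters. We have $1/(\sigma\gamma)\le R^2/T\le R$, so $B/(\sigma\gamma)\le2R$ and $\E U=O(R)$. Each entry is paid off at most once, and $m\le33T\log T/(\gamma^2R)$. By Lemma~\ref{lem:doi}, the number of calls is at most
\[
1+T+\frac{mT}{B}\le1+T+\frac{33\,T^2\log T}{\sigma\gamma^3R^2}=1+T+\frac{33T}{n}\le35T.
\]
Each call involves at most $T$ points. Also $m\le33B\le33T$, so each $p_t$ takes $O(T)$ evaluations to compute.
\end{proof}

\begin{corollary}\label{cor:exact}
There is a learner that makes $O(T)$ oracle calls and satisfies
\[
\E[\Reg_0(T)]=O\big((n\log T/\sigma)^{1/5}\,T^{4/5}\big).
\]
\end{corollary}

\begin{proof}
Let $\gamma=(n\log T/(\sigma T))^{1/5}$. The claim is trivial unless $\gamma<1$, in which case $R=\gamma T<T$. Dividing \eqref{eq:path} by $1+\gamma$ and using $\sum_tp_t\le T$ gives $\sum_tp_t-\inf_a\sum_ta(z_t)\le\gamma T+U$. With the parameters of Theorem~\ref{thm:main}, $\E U=O(\gamma T)$.
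\end{proof}

\section{$\alpha$-Regret Minimization in the Contextual Bandit Setting}\label{sec:bandit}

In round $t$, a context $x_t\in\X$ is drawn from an adaptively chosen distribution that is $\sigma$-smooth with respect to an unknown $\mu$. Knowing the history and $x_t$, the adversary fixes costs $c_t\in[0,1]^K$. The learner sees $x_t$, picks an action $j_t\in[K]$, and observes only $c_t(j_t)$.

Let $\Pi$ be a class of at most $e^n$ policies. We view a policy as a function on $\Z=\X\times[K]$, where $\pi(x,j)$ is the probability that $\pi$ takes action $j$ in context $x$. Its cost in round $t$ is $c_t(\pi):=\sum_jc_t(j)\pi(x_t,j)$. An $\alpha$-approximation algorithm for cost-sensitive classification with non-negative costs is an oracle \eqref{eq:oracle} with $\K=\Pi$ and $\K^*=\alpha\Pi$.

We run Algorithm~\ref{alg:main} with Line~\ref{line:play} replaced by
\[
\text{observe }x_t,\qquad\text{play }j_t\sim g_t(x_t,\cdot),\qquad\text{set }z_t\gets(x_t,j_t)\text{ and }\ell_t\gets c_t(j_t).
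\]
There is no forced exploration. An entry with a small price can now carry a large debt, but such entries are proportionally rare, and \eqref{eq:local} takes this into account.

\begin{theorem}\label{thm:bandit}
Let $\gamma\in(0,1]$ and $R_K:=\sqrt K\,R<T$. With $\tau=R_K/(KT)$ and $B=\lceil\sigma\gamma R_K/K\rceil$, the algorithm satisfies, for every fixed $\pi^*\in\Pi$,
\[
\E\sum_{t=1}^Tc_t(j_t)\le(1+\gamma)\,\alpha\,\E\sum_{t=1}^Tc_t(\pi^*)+O\left(\sqrt{\frac{KnT}{\sigma\gamma^3}}\,\log^{3/2}T\right).
\]
It makes at most $1+T+33KT/n$ oracle calls.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:account} with $a=\alpha\pi^*$. Conditionally on the history, $x_t$ and $c_t$, the expectation of $\one[p_t>\tau]\,\ell_t\,a(z_t)/p_t$ is
\[
\sum_{j:\,g_t(x_t,j)>\tau}c_t(j)\,\alpha\pi^*(x_t,j)\le\alpha\,c_t(\pi^*).
\]
It remains to bound $\E U$. We have $\Pr[p_t\le\tau]\le K\tau$. Let $\nu$ be the product of $\mu$ and the uniform distribution on $[K]$. For every $E\subseteq\Z$,
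\[
P_t\big(E\cap\{g_t\le q\}\big)\le\frac1\sigma\int\sum_{j=1}^Kq\,\one[(x,j)\in E]\,d\mu(x)=\frac{Kq}\sigma\,\nu(E).
\]
So Lemma~\ref{lem:count} applies with $\rho=Kq/\sigma$, and gives $\E|S_q|=O(1+KB/(\sigma\gamma)+R_K)$.

Note that $K/(\sigma\gamma)\le R_K^2/T\le R_K$. This implies $KB/(\sigma\gamma)\le2R_K$ and $\tau\ge1/T$. Entries of the ledger have price above $\tau$, so only $O(\log T)$ dyadic values of $q$ are relevant. Each charge is at most one, and hence
\[
\E U\le K\tau T+\sum_{q>\tau}\E|S_q|=O(R_K\log T).
\]
Finally, $m\le33KT\log T/(\gamma^2R_K)$, so $mT/B\le33K^2T^2\log T/(\sigma\gamma^3R_K^2)=33KT/n$.
\end{proof}

\section{A Lower Bound for Approximation Oracles}\label{sec:lower}

The lower bound holds for binary prediction. An outcome is a pair $(x,y)\in\X\times\{-1,0,1\}$, and a predictor $h:\X\to[-1,1]$ has loss
\[
L_h(x,y):=\frac{|y|-y\,h(x)}2.
\]
For $y=\pm1$ this is the error probability of a random sign with mean $h(x)$. The label $y=0$ marks a round with no loss. When the contexts are $\sigma$-smooth, the outcomes are $\sigma/3$-smooth, so Theorem~\ref{thm:main} applies.

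We give the learner more power than our algorithm uses. It knows $\X$ and the base measure, and has unlimited computation. It sees $x_t$ before predicting and may predict any number in $[-1,1]$. It may query arbitrary weightings, including on unobserved points, and it receives the full table of the returned predictor. The class is accessible only through the oracle. As Section~\ref{sec:setting} permits, our oracle uses the round number to choose among valid answers.

\begin{theorem}\label{thm:lower}
Fix $\alpha>1$ and let $\theta=\frac{\alpha-1}{7(\alpha+1)}$. Let $\sigma\in(0,1]$, $0\le\gamma\le\theta/4$, and let $k$ be an integer with $1\le k\le\sigma T$. For every randomized learner that makes at most $e^k/T$ oracle calls, there are a class $H$ with $\log|H|\le23k\log T$, an $\alpha$-approximation oracle for $H$, and an adversary with independent $\sigma$-smooth contexts, for which the expected $(1+\gamma)\alpha$-regret is at least
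\[
\frac\theta{1024}\sqrt{\frac{kT}\sigma}\cdot\min\left\{\Big(\frac{\sigma T}k\Big)^{1/4},\ \frac\theta{4\gamma}\right\}-1 .
\]
Here $\theta/0=\infty$.
\end{theorem}

To compare with the upper bounds, suppose $C\log^2T\le n\le\sigma T$ for a large constant $C$, and take $k=\lfloor n/(23\log T)\rfloor$. For fixed $\alpha$ and fixed $\gamma\in(0,\theta/4]$, the bound is $\Omega(\sqrt{nT/(\sigma\log T)})$, within $O(\log T)$ of Theorem~\ref{thm:main}. For $\gamma=0$ it is $\widetilde\Omega((n/\sigma)^{1/4}T^{3/4})$. When $\sigma=1$ the contexts are i.i.d.

The oracle will overfit using the following small family of sign patterns. The split into an $\ell_1$ part and an $\ell_2$ part follows \citet{montgomery1990}. The proof is in Appendix~\ref{app:patterns}.

\begin{lemma}\label{lem:patterns}
For every finite set $\X$ and integer $k\ge1$, there is a family $\Xi\subseteq\{\pm1\}^\X$ with $|\Xi|\le(4|\X|^2)^{2k+1}$ and the following property. For each $v\in\mathbb R^\X$ there are $\xi_v\in\Xi$ and $I\subseteq\X$ such that
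\[
\ip v{\xi_v}\ge\max\Big\{\|v_I\|_1,\ \sqrt{k/2}\,\|v_{\X\setminus I}\|_2\Big\}.
\]
\end{lemma}

\subsection{The Construction}

We describe a random instance. Set
\[
J=\Big\lfloor\min\Big\{\Big(\frac{\sigma T}k\Big)^{1/4},\frac\theta{4\gamma}\Big\}\Big\rfloor,\qquad W=\Big\lfloor\frac{\sqrt{\sigma T/k}}{J^2}\Big\rfloor,
\]
\[
\delta=\frac\theta J,\qquad M=W\Big\lfloor\frac1\sigma\Big\rfloor,\qquad N=\Big\lceil\frac{J^2}2\Big\rceil,\qquad b=kJ^2 .
\]
Then $J,W\ge1$ and $\gamma\le\delta/4$. The set $\X$ consists of $M$ disjoint \emph{regions} of $2T$ points each, arranged in $\lfloor1/\sigma\rfloor$ \emph{groups} of $W$ regions. The base measure is uniform on $\X$.

There are $MN$ consecutive \emph{phases} of $bW$ rounds each, and $N$ phases are assigned to each region. They fit in the horizon because $MNbW\le W^2kJ^4/\sigma\le T$. Any remaining rounds have uniform contexts and label $0$, and we regard them as phase $MN+1$.

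\paragraph{The data.}
Draw independent uniformly random functions $\phi,u_1,\dots,u_{MN}:\X\to\{\pm1\}$. In phase $i\le MN$, the contexts are independent and uniform on the group containing that phase's region. They are therefore $\sigma$-smooth. A round $t$ of this phase is \emph{active} if all of the following hold:
\begin{itemize}
\item $x_t$ lies in the region of the phase and has not appeared before;
\item $\phi(x_t)=u_i(x_t)$;
\item fewer than $b$ earlier rounds of the phase were active.
\end{itemize}
The label is $y_t=u_i(x_t)$ in active rounds, and $y_t=0$ otherwise.

\paragraph{The class.}
Let $G_0=0$. Put $G_i(x)=G_{i-1}(x)+\delta u_i(x)$ if $x$ lies in the region of phase $i$ and $|G_{i-1}(x)|<\theta$. Otherwise put $G_i(x)=G_{i-1}(x)$. For each $x$ this is a random walk stopped at $\pm\theta$. Write $G=G_{MN}$, and define
\[
h^*=\Big(1-\frac1\alpha\Big)\phi+\frac G\alpha,\qquad H=\{h^*\}\cup\{G_i+6\theta\xi:\ 0\le i\le MN,\ \xi\in\Xi\}.
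\]
Since $|\X|\le2T^2$, we have $4|\X|^2\le T^7$, and so $|H|\le(T+2)T^{21k}\le T^{23k}$. Directly from the definitions,
\begin{equation}\label{eq:star}
\alpha L_{h^*}(x,y)=L_G(x,y)+\frac{\alpha-1}2\big(|y|-y\phi(x)\big)\ge L_G(x,y),
\end{equation}
with equality on every outcome that the adversary produces.

\paragraph{The oracle.}
Given a weighting $w$, let $v(x)$ be the weight of $(x,1)$ minus the weight of $(x,-1)$. Then $w(L_h)$ equals $-\ip vh/2$ plus a term that does not depend on $h$. In phase $i$, the \emph{default answer} is $G_{i-1}+6\theta\xi_v$. The oracle returns the default answer if it is $\alpha$-approximately optimal in $H$, and an exact minimizer otherwise. It is thus always valid.

\subsection{The Analysis}

Consider the \emph{ideal game}, in which the oracle always gives the default answer. The set of active rounds is determined by the contexts and by the products $\phi(x)u_i(x)$, where $i$ is the phase in which $x$ first appears. Each product uses a different value of $\phi$. Hence the contexts and the set of active rounds are jointly independent of $u=(u_1,\dots,u_{MN})$.

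At any moment of phase $i\le MN$, let $\mathcal V$ consist of all contexts, the set of active rounds, the learner's random bits, the functions $u_1,\dots,u_{i-1}$, and the labels revealed so far. In the ideal game, everything the learner has seen is a function of $\mathcal V$. Given $\mathcal V$, the entries of $u_i,u_{i+1},\dots$ are independent uniform signs, except for at most $b$ entries of $u_i$ that have been revealed as labels.

\begin{lemma}\label{lem:default}
For each call in the ideal game, the default answer is $\alpha$-approximately optimal with probability at least $1-e^{-k}$, conditionally on $\mathcal V$.
\end{lemma}

\begin{proof}
Every member of $H$ other than $h^*$ is bounded in absolute value by $7\theta=(\alpha-1)/(\alpha+1)$. Its loss on any outcome with $y\ne0$ therefore lies in $[\frac1{\alpha+1},\frac\alpha{\alpha+1}]$. So the default answer is within a factor $\alpha$ of all these members. By \eqref{eq:star}, it is also within a factor $\alpha$ of $h^*$ provided that
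\[
\ip v\Gamma\le6\theta\ip v{\xi_v},\qquad\text{where }\Gamma:=G-G_{i-1}.
\]
In phase $MN+1$ this holds because $\Gamma=0$.

For $i\le MN$, condition on $\mathcal V$, which fixes $v$. The variables $\Gamma(x)$ are then independent. Each lies in an interval of length $2\theta$ that contains zero. Their means vanish, except at the at most $b$ revealed points, where they are at most $\delta$ in absolute value. Take $I$ from Lemma~\ref{lem:patterns}, and let $v'=v_{\X\setminus I}$. The mean of $\ip{v'}\Gamma$ is at most $\delta\sqrt b\,\|v'\|_2=\theta\sqrt k\,\|v'\|_2$. By Hoeffding's inequality, with probability at least $1-e^{-k}$,
\[
\ip v\Gamma\le2\theta\|v_I\|_1+\theta\sqrt k\,\|v'\|_2+\theta\sqrt{2k}\,\|v'\|_2\le(2+\sqrt2+2)\,\theta\ip v{\xi_v}\le6\theta\ip v{\xi_v}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda$ be the expected number of active rounds. Given the earlier contexts and activity indicators, a round in one of the first $MN$ phases is active with probability at most $1/(2W)$. The probability is at least $1/(4W)$ if the cap $b$ has not been reached, because at least half of the region is unseen. The expected count in a phase is thus at most $b/2$, so by Markov's inequality the cap is reached with probability at most $1/2$. It follows that the expected count in a phase is at least $b/8$, and
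\[
\Lambda\ge\frac{MNb}8\ge\frac{WkJ^4}{32\sigma}\ge\frac{J^2}{64}\sqrt{\frac{kT}\sigma}.
\]

In an active round of the ideal game, the label $u_i(x_t)$ has not been revealed before, so it is a uniform sign given $\mathcal V$. The learner's expected total loss is therefore $\Lambda/2$. By Lemma~\ref{lem:default} and a union bound over the calls, the real and ideal games coincide with probability at least $1-1/T$. In the real game, the learner's expected loss is thus at least $\Lambda/2-1$.

Now consider $h^*$. Let $x$ lie in the region of phase $i$. Then $\E[G_{i-1}(x)^2]\le(N-1)\delta^2\le\theta^2/2$, so $\Pr[|G_{i-1}(x)|<\theta]\ge1/2$. Since $G_i(x)$ is a martingale in $i$,
\[
\E[u_i(x)G(x)]=\E[u_i(x)G_i(x)]=\delta\Pr\big[|G_{i-1}(x)|<\theta\big]\ge\delta/2 .
\]
The active rounds and their contexts are independent of $u$. So the equality case of \eqref{eq:star} gives
\[
\E\sum_{t=1}^T\alpha L_{h^*}(x_t,y_t)\le\frac\Lambda2\Big(1-\frac\delta2\Big).
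\]
Using $\gamma\le\delta/4$, the expected $(1+\gamma)\alpha$-regret is at least
\[
\frac\Lambda2\Big(1-(1+\gamma)\Big(1-\frac\delta2\Big)\Big)-1\ge\frac{\Lambda\delta}8-1\ge\frac{\theta J}{512}\sqrt{\frac{kT}\sigma}-1 .
\]
The integer $J$ is at least half of the minimum in the theorem. Finally, some fixed choice of $(\phi,u)$ gives at least the average regret.
\end{proof}

\section{Conclusion and Open Problems}

Against smooth adversaries, an efficient approximation algorithm for an offline problem yields an efficient online learner with the same ratio, whatever the form of the losses. For minimization, an arbitrarily small loss in the ratio gives the near-optimal rate $\widetilde O(\sqrt{nT/\sigma})$, and some such loss is necessary for that rate.

The main remaining question is the optimal dependence on $\gamma$, which lies between $\gamma^{-1}$ and $\gamma^{-3/2}$. This gap is what separates $T^{3/4}$ from $T^{4/5}$ at ratio exactly $\alpha$. We also do not know whether Theorem~\ref{thm:lower} holds for an oracle whose answer is a fixed function of the query.

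\appendix

\section{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

Suppose first that $g\le q$. The event implies $|f-g|>\Delta$, and each variable has variance at most $q$. Bernstein's inequality bounds the probability by $2\exp(-k\Delta^2/(2q+2\Delta/3))\le2\exp(-k\Delta^2/(3q))$.

Suppose next that $g>q$. The event implies $f<q-\Delta\le(1-\Delta/q)g$. The multiplicative Chernoff bound gives probability at most $\exp(-kg\Delta^2/(2q^2))\le\exp(-k\Delta^2/(2q))$.\qed

\section{Classes of Finite Pseudo-Dimension}\label{app:pdim}

The pseudo-dimension of $\K$ is the VC dimension of the sets $\{(z,r):h(z)\ge r\}$ for $h\in\K$.

\begin{theorem}\label{thm:pdim}
Suppose $\K$ has pseudo-dimension at most $d$, where $d\ge1$. For every $\gamma\in(0,1]$, there is a learner that makes $O(T)$ oracle calls and satisfies
\[
\E[\Reg_\gamma(T)]=O\left(\sqrt{\frac{dT}{\sigma\gamma^3}}\,\log^{3/2}T\right).
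\]
\end{theorem}

\begin{proof}
We may assume $\sigma\ge1/T$, since otherwise the claim is trivial. Round every value of every function in $\K$ down to a multiple of $1/T$. This preserves \eqref{eq:oracle}, because weights are non-negative. Run Algorithm~\ref{alg:main} on the rounded functions and play the original ones, which adds at most $1$ to the total loss. On any $M$ points, a rounded function is determined by the bits $\one[h(z)\ge j/T]$ for $j\in[T]$. By the Sauer--Shelah lemma, it has at most $(MT+1)^d$ possible restrictions.

Inequality \eqref{eq:path} holds on every run, so it suffices to bound $\E U$, where $0\le U\le T$. We do this in a modified game, adapting the rejection sampling coupling of \citet{haghtalab2021smoothed} and \citet{block2022smoothed}. Let $k=\lceil2\log T/\sigma\rceil$ and $M=k^2T^3$.

First, generate $z_t$ from $k$ independent proposals drawn from $\mu$. Accept a proposal $z$ with probability $\sigma\frac{dP_t}{d\mu}(z)$, and output the first accepted proposal, or the last proposal if none is accepted. This changes the law of the game by at most $T(1-\sigma)^k\le1/T$ in total variation.

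Second, draw a pool of $M$ independent points from $\mu$ before the game, and choose each proposal uniformly from the pool. The proposals can be coupled with independent ones unless an index is repeated. This changes the law by at most $(kT)^2/M=1/T$.

Conditionally on the pool, each $z_t$ is one of $k$ uniform draws from it. The adversary is therefore $(1/k)$-smooth with respect to the empirical measure of the pool. The rounded class has at most $e^n$ restrictions to the pool, where $n=d\log(MT+1)=O(d\log T)$. Use the parameters of Theorem~\ref{thm:main} for this $n$ and smoothness $1/k$; if the corresponding $R$ is at least $T$, there is nothing to prove. Then \eqref{eq:U} gives $\E U=O(\sqrt{nkT\log T/\gamma^3})$ in the modified game. In the original game $\E U$ is larger by at most $2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:patterns}}\label{app:patterns}

Order $\X$, and identify it with a subset of $\{0,1\}^r$, where $2^r\le2|\X|$. Let $\Xi$ consist of the functions obtained by splitting $\X$ into at most $2k+1$ intervals and using a parity function, or its negation, on each interval. An interval and its function are specified by an endpoint and one of at most $4|\X|$ signed parities. Hence $|\Xi|\le(4|\X|^2)^{2k+1}$.

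For an interval $Q$, the average of $\ip{v_Q}\chi^2$ over all parities $\chi$ is $\|v_Q\|_2^2$. So for every partition into at most $2k+1$ intervals, some $\xi\in\Xi$ satisfies $\ip v\xi\ge\sum_Q\|v_Q\|_2$. It remains to choose the partition.

If $v$ has at most $k$ non-zero entries, let $I$ be its support, and use the singletons of $I$ together with the gaps around them.

Otherwise, by continuity there is $\lambda>0$ with $\sum_x\min\{v(x)^2/\lambda^2,1\}=k$. Let $I=\{x:|v(x)|\ge\lambda\}$. Then $|I|\le k$ and $\|v_{\X\setminus I}\|_2^2=(k-|I|)\lambda^2$. Make each point of $I$ its own interval. Scan each of the at most $|I|+1$ gaps from left to right, closing an interval as soon as its squared norm reaches $\lambda^2$. At most $k-|I|$ intervals are closed in this way, and each gap leaves at most one more. The total is at most $|I|+(k-|I|)+(|I|+1)\le2k+1$.

Every interval $Q$ outside $I$ has $\|v_Q\|_2\le\sqrt2\lambda$, and so $\|v_Q\|_2\ge\|v_Q\|_2^2/(\sqrt2\lambda)$. Therefore
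\[
\sum_Q\|v_Q\|_2\ge\|v_I\|_1+\frac{(k-|I|)\lambda}{\sqrt2}.
\]
The right side is at least $\|v_I\|_1$. Since $\|v_I\|_1\ge|I|\lambda$, it is also at least $k\lambda/\sqrt2\ge\sqrt{k/2}\,\|v_{\X\setminus I}\|_2$.\qed

\end{document}
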